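# Smooth Noisy Max Revisited: Counterexamples and Short Privacy Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Noisy Max (SNM) selects an outcome from a finite set by perturbing each utility score with noise scaled to the smooth sensitivity. The main theorem of Chaves et al. states that SNM is $(\varepsilon,\delta)$-differentially private for every admissible noise density. We show that this statement is false, so it has no proof at full strength. It fails for Laplace and Student's T noise on a utility function from the original paper. We then give short, self-contained proofs of what is true. If admissibility is imposed on the whole noise vector, and its sliding condition has no additive term, the theorem follows from one set inclusion and two inequalities. We also prove corrected guarantees for independent noise, and show that taking a logarithm of the scores restores pure privacy for any number of outcomes.

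## 1. Introduction

Differential privacy (DP) limits how much one record can change the distribution of a released answer. In private selection, that answer is one of $m$ outcomes, chosen to have high utility on the database.

Classical selection mechanisms scale their noise to the worst-case sensitivity of the utility. Chaves, Farias, Perez, Mesquita, and Machado [1] proposed SNM, which uses the smooth sensitivity of Nissim et al. [7] instead. The noise scale then depends on the data, so changing one record rescales all $m$ noise terms together. The privacy proof in [1] accounts for rescaling only one of them.

***Problem Statement.*** We seek the simplest proof of the privacy theorem [1, Theorem 4.2]. Its hypothesis, that the noise density $h$ is admissible, has two readings.

- In the *scalar* reading, $h$ is a density on $\mathbb R$ and each outcome receives an independent draw. The proof, corollaries, and experiments of [1] use this reading.
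- In the *joint* reading, $h$ is the density of the noise vector on $\mathbb R^m$.

The theorem cannot be proved in full under either reading:

| Reading | $\delta=0$ | $\delta>0$ |
|---|---|---|
| Scalar | false | false |
| Joint | true | false in general; true if sliding has no additive term |

***Contributions.***

i) We refute the theorem in the three false cases (Proposition 4.4 and Theorem 5.2).

ii) We prove the true cases with two inequalities, using no divergences, conditioning, or integrals (Theorem 4.3).

iii) We keep the algorithm and the scalar hypothesis, and correct the conclusion by two terms, neither of which can be dropped (Theorem 4.5). We also give a valid calibration for Laplace noise (Theorem 4.6).

iv) We change the scores so that Laplace and Student's T noise give pure $\varepsilon$-DP, with the original parameters and for every $m$ (Theorem 4.7).

Section 2 fixes definitions and Section 3 discusses earlier work. Section 4 states the guarantees, Section 5 gives the main counterexamples, and Section 6 concludes. The privacy and utility proofs are in Appendix A.

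## 2. Preliminaries

A database is a finite multiset of records. Two databases are *neighbors* if one arises from the other by adding a record, and $d$ is the resulting distance. The outcome set is $\mathcal R=\{1,\dots,m\}$, with $m\ge2$. A utility function $u$ gives each database $\mathbf x$ a vector $u_{\mathbf x}=(u(\mathbf x,r))_{r\in\mathcal R}$. The parameters $\varepsilon,\alpha,\beta$ are positive.

**Definition 2.1** (Differential privacy [3]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for all neighbors $\mathbf x,\mathbf y$ and all $T\subseteq\mathcal R$,
$$\Pr[\mathcal A(\mathbf x)\in T]\le e^\varepsilon\Pr[\mathcal A(\mathbf y)\in T]+\delta .$$
The case $\delta=0$ is called pure, or $\varepsilon$-DP.

**Definition 2.2** (Smooth bound [7, 1]). A positive function $S$ is a $\beta$-smooth bound for $u$ if, for all neighbors $\mathbf x,\mathbf y$,
$$\|u_{\mathbf x}-u_{\mathbf y}\|_\infty\le S(\mathbf x)\le e^\beta S(\mathbf y).$$

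The local sensitivity $LS(\mathbf x)$ is the supremum of the left side over the neighbors $\mathbf y$ of $\mathbf x$. The *smooth sensitivity* is $\sup_{\mathbf y}e^{-\beta d(\mathbf x,\mathbf y)}LS(\mathbf y)$, taken over all databases. Our guarantees hold for every smooth bound. Our counterexamples use the smooth sensitivity itself. In them the supremum is attained within distance $|\mathbf x|$, so the truncated formula of [1, Definition 4.1] gives the same value.

**Definition 2.3** (Admissible noise [7]). A density $h$ on $\mathbb R^k$ is $(\alpha,\beta)$-admissible at level $(\varepsilon,\delta)$ if $Z\sim h$ satisfies
$$\begin{aligned}
\Pr[Z\in B]&\le e^{\varepsilon/2}\Pr[Z\in B+\Delta]+\delta/2&&\text{(sliding)},\\
\Pr[Z\in B]&\le e^{\varepsilon/2}\Pr[Z\in e^\lambda B]+\delta/2&&\text{(dilation)}
\end{aligned}$$
for all measurable $B$, all $\|\Delta\|_1\le\alpha$, and all $|\lambda|\le\beta$. We say that $h$ *slides exactly* if the first inequality holds without $\delta/2$.

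The Laplace density $\frac12e^{-|z|}$ slides exactly with $\alpha=\varepsilon/2$. For $\delta>0$ it is admissible once $\beta$ is small enough, because dilation is continuous in $L^1$.

Student's T density with $\nu\ge1$ degrees of freedom is $h(z)\propto(1+z^2/\nu)^{-(\nu+1)/2}$. It satisfies
$$|(\ln h)'|\le\frac{\nu+1}{2\sqrt\nu},\qquad \bigl|\partial_\lambda\ln\bigl(e^\lambda h(e^\lambda z)\bigr)\bigr|\le\nu .$$
It is therefore admissible at level $(\varepsilon,0)$ with
$$\alpha=\frac{\varepsilon\sqrt\nu}{\nu+1},\qquad\beta=\frac{\varepsilon}{2\nu}.\tag{1}$$

## 3. Private Selection

We review the closest results and the ideas we borrow. Our proofs do not assume any of these results.

***Report-noisy-max.*** Dwork and Roth [3, Claim 3.9] prove privacy at a fixed noise scale by increasing only the winner's noise. Lemma 4.2 writes this idea as a set inclusion. Splitting a change of database into a slide and a dilation is due to Nissim et al. [7].

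***Smooth Private Selection.*** Yamamoto and Shibuya [8, Theorem 2] analyze essentially the same algorithm as SNM, with independent noise and $\delta=0$. They compare integrals of products of distribution functions and obtain a privacy loss linear in $m$. Theirs is the closest correct proof we know. Theorem 4.3 has the same two steps, but needs neither the integrals nor independence.

***Selection from private candidates.*** Liu and Talwar [6] select among scores that are individually private, and note the application to smooth sensitivity. They show that simply reporting the maximum can cost order $\varepsilon\ln(1/\delta)$ [6, Appendix B.1]. Cohen and Lyu [2, Theorem I.1] prove a matching upper bound through their target-charging framework. For small $\varepsilon$, their result implies Theorem 4.5 up to constants; we add a direct proof with explicit constants. Theorem 5.2(ii) shows that the obstruction of [6] occurs within SNM.

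***Local dampening and polynomial tails.*** Farias et al. [4] transform utilities to have small global sensitivity before selecting. Algorithm 2 follows that plan, with a closed-form transform that uses only $S(\mathbf x)$. It is also a selection counterpart of the PolyPlace noise of Hladík and Tětek [5]. We are not aware of an earlier statement of Algorithm 2, or of an earlier refutation of [1, Theorem 4.2].

## 4. Smooth Noisy Max

Fix a $\beta$-smooth bound $S$ and put $N(\mathbf x)=2S(\mathbf x)/\alpha$. The noise vector $Z=(Z_1,\dots,Z_m)$ always has a density, so ties have probability zero.

> **Algorithm 1** (SNM [1]). Draw $Z$ and return $\arg\max_r\{u(\mathbf x,r)+N(\mathbf x)Z_r\}$.

**Claim 4.1** ([1, Theorem 4.2]; false in general). Noise that is $(\alpha,\beta)$-admissible at level $(\varepsilon,\delta)$ makes SNM $(\varepsilon,\delta)$-DP.

The published argument has two gaps. First, it conditions on the *scaled* noises of the rival outcomes and integrates them against the same law for both databases, although that law depends on $N$. Second, it applies admissibility once for each outcome in $T$, but counts the additive term only once for the whole sum.

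### 4.1. Privacy Guarantees

For $v\in\mathbb R^m$, let $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. Let $\mathbf e_r$ be the $r$th unit vector, and let
$$W_r(v)=\{z\in\mathbb R^m: v_j-v_r\le z_r-z_j\text{ for all }j\ne r\}$$
be the set of noise vectors for which $r$ maximizes $v+z$.

**Lemma 4.2.** If $\operatorname{osc}(v-w)\le a$, then $W_r(v)+a\mathbf e_r\subseteq W_r(w)$.

*Proof.* For $z\in W_r(v)$ and $j\ne r$, we have $w_j-w_r\le v_j-v_r+a\le(z_r+a)-z_j$. ∎

**Theorem 4.3** (Joint reading). Suppose that the density of $Z$ on $\mathbb R^m$ is $(\alpha,\beta)$-admissible at level $(\varepsilon,\delta)$ and slides exactly. Then SNM is $(\varepsilon,\delta/2)$-DP. In particular, Claim 4.1 holds in the joint reading when $\delta=0$.

*Proof.* See Appendix A.1.

The assumption of exact sliding cannot simply be omitted.

**Proposition 4.4.** In the joint reading, Claim 4.1 fails for every $\varepsilon$ and every $0<\delta<1/2$.

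*Proof.* Let $m$ be even and let $Z$ be uniform on $[0,1]^m$. In total variation, a slide moves this law by at most $\|\Delta\|_1$, and a dilation by $1-e^{-m|\lambda|}$. So it is admissible with $\alpha=\delta/2$ and $\beta=\delta/(2m)$.

Take $u(\mathbf x,r)=(-1)^r|\mathbf x|$, whose smooth sensitivity is identically $1$. On the empty database, the output is odd with probability $1/2$. On a one-record database, an odd output requires $Z_r\le1-\alpha$ for all even $r$. The claim would give $1/2\le e^\varepsilon(1-\alpha)^{m/2}+\delta$, which fails for large $m$. ∎

The next theorem has the same algorithm and hypothesis as the scalar reading of Claim 4.1.

**Theorem 4.5** (Scalar reading). Let the $Z_r$ be independent draws from a density on $\mathbb R$ that is $(\alpha,\beta)$-admissible at level $(\varepsilon,\delta)$. For every $\gamma\in(0,1)$, SNM is
$$\Bigl(\varepsilon+(e^\varepsilon-1)\ln\tfrac1\gamma,\ \ e^{\varepsilon/2}(\gamma+m\delta)\Bigr)\text{-DP}.$$

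*Proof.* See Appendix A.1.

**Theorem 4.6** (Laplace noise). Let the $Z_r$ be independent standard Laplace variables. For every $\delta\in(0,1)$, SNM is $\bigl(\alpha+2(e^\beta-1)\ln\frac m\delta,\ \delta\bigr)$-DP. In particular, it is $(\varepsilon,\delta)$-DP when
$$\alpha=\frac\varepsilon2,\qquad \beta=\ln\Bigl(1+\frac{\varepsilon}{4\ln(m/\delta)}\Bigr).$$

*Proof.* See Appendix A.1.

We can also keep the original parameters and change the scores. Write $\xi(\mathbf x,r)=\max_ju(\mathbf x,j)-u(\mathbf x,r)$ for the error of outcome $r$.

> **Algorithm 2** (Logarithmic SNM). Set $D(\mathbf x,r)=\xi(\mathbf x,r)+2S(\mathbf x)/\beta$. Draw $Z$ and return $\arg\max_r\{Z_r-\frac\alpha\beta\ln D(\mathbf x,r)\}$.

Up to a term common to all outcomes, Algorithm 1 subtracts $t=\xi(\mathbf x,r)/N(\mathbf x)$ from $Z_r$, and Algorithm 2 subtracts $\frac\alpha\beta\ln(1+\frac\beta\alpha t)$. The two agree to first order in $t$.

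**Theorem 4.7.** Let the $Z_r$ be independent draws from a density that slides exactly. Then Algorithm 2 is $\varepsilon$-DP for every $m$ and every $\beta$.

*Proof.* See Appendix A.1.

No dilation property is needed, so Laplace noise gives pure privacy here.

### 4.2. Utility Analysis

**Theorem 4.8.** Let the $Z_r$ be independent standard Laplace variables. Fix a maximizer $r^*$ of $u_{\mathbf x}$ and put $V=\max_jZ_j-Z_{r^*}$. The errors of Algorithms 1 and 2 are at most
$$N(\mathbf x)V\qquad\text{and}\qquad\frac{2S(\mathbf x)}\beta\bigl(e^{\beta V/\alpha}-1\bigr),$$
respectively. Moreover, for $t>0$,
$$\mathbb EV\le1+\ln m,\qquad\Pr[V\ge t]\le(m-1)\frac{2+t}4e^{-t}.$$

*Proof.* See Appendix A.2.

With $\alpha=\varepsilon/2$, this recovers the expected-error bound $4S(\mathbf x)(1+\ln m)/\varepsilon$ of [1, Theorem 4.8(ii)]. On the event $V\le\alpha/\beta$, the bound for Algorithm 2 is at most $e-1$ times the bound for Algorithm 1.

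## 5. Application — Majority Label

We refute the scalar reading on the selection task that [1] uses in the leaves of its random forests.

### 5.1. Problem Statement

Each record is a label in $\mathcal R$. As in [1, Definition 7.1], the most frequent label has utility $1$ and the others have utility $0$. Ties go to the smallest label. Let $\mathbf x_k$ consist of $k+1$ copies of label $m$, so that $\mathbf x_k$ and $\mathbf x_{k+1}$ are neighbors.

### 5.2. Private Mechanism and Sensitivity Analysis

**Proposition 5.1.** The smooth sensitivity at $\mathbf x_k$ is $e^{-k\beta}$.

*Proof.* Label $m$ wins on every database within distance $k$ of $\mathbf x_k$, so $LS=0$ at distance less than $k$. The database $\mathbf x_0$ is at distance $k$. Deleting its record changes the winner, so $LS(\mathbf x_0)=1$. Finally, $LS\le1$ everywhere. ∎

Run SNM with independent noise of distribution function $F$, and let $\bar F=1-F$. In units of the noise scale, label $m$ leads by $\ell=\frac\alpha2e^{k\beta}$ on $\mathbf x_k$ and by $e^\beta\ell$ on $\mathbf x_{k+1}$. It is therefore selected with respective probabilities
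$$Q=\mathbb E\bigl[F(\ell+Z_m)^{m-1}\bigr],\qquad P=\mathbb E\bigl[F(e^\beta\ell+Z_m)^{m-1}\bigr].$$
Let $\mu=(\ell+e^\beta\ell)/2$. As $k\to\infty$, this midpoint moves arbitrarily far from both leads.

### 5.3. Analytical Evaluation

**Theorem 5.2.** Let $\varepsilon'\ge0$ be finite. The following hold for the majority-label utility.

(i) With Laplace noise and any fixed $\alpha,\beta$, if SNM is $(\varepsilon',\delta')$-DP for all $m$, then $\delta'\ge1$.

(ii) With Student's T noise and any fixed $\alpha,\beta,\nu$, if SNM is $(\varepsilon',\delta')$-DP for all $m$ and $0<\delta'<1/2$, then
$$\varepsilon'\ge(e^{\nu\beta}-1)\ln\frac1{2\delta'}-\ln2 .$$
In particular, no pure guarantee holds for all $m$.

(iii) Fix $m$ and $\delta\in(0,1)$, and take $\alpha,\beta$ from (1). If SNM is $(\varepsilon',\delta')$-DP for every scalar density admissible at level $(\varepsilon,\delta)$, then
$$\delta'\ge(1-\delta/2)-(1-\delta/2)^m .$$

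*Proof.* All limits are taken as $k\to\infty$. If $t\to\infty$ and $(m-1)\bar F(t+z)\to s\in[0,\infty]$ for each fixed $z$, then dominated convergence gives
$$\mathbb E\bigl[F(t+Z_m)^{m-1}\bigr]\to e^{-s}.\tag{2}$$

(i) Take $m-1=\lceil e^\mu\rceil$. Since $\bar F(t)=e^{-t}/2$ for $t\ge0$, equation (2) gives $Q\to0$ and $P\to1$. Privacy requires $P\le e^{\varepsilon'}Q+\delta'$, so $\delta'\ge1$.

(ii) Put $p=2\delta'$ and take $m-1=\lceil\ln(1/p)/\bar F(e^\beta\ell)\rceil$. We have $\bar F(t)\sim Ct^{-\nu}$ for a constant $C>0$. So (2) gives $P\to p$ and $Q\to p^\rho$, where $\rho=e^{\nu\beta}$. Privacy requires $p/2\le e^{\varepsilon'}p^\rho$, which is the stated bound. A pure guarantee would imply this bound for every $\delta'$, but its right side diverges as $\delta'\to0$.

(iii) Put $\tau=\delta/2$. Let the noise be a Student's T variable to which $\mu$ is added, independently, with probability $\tau$. The unshifted component satisfies both conditions of Definition 2.3 with no additive term, and the shifted component has mass $\tau$. Hence the mixture is admissible at level $(\varepsilon,\delta)$.

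Since $e^\beta\ell-\mu\to\infty$, we have $P\to1$. Also $\ell\to\infty$ and $\mu-\ell\to\infty$. So, in the limit, label $m$ loses on $\mathbf x_k$ exactly when its noise is unshifted and some rival's noise is shifted. Thus $1-Q\to(1-\tau)-(1-\tau)^m$. Now apply $1-Q\le e^{\varepsilon'}(1-P)+\delta'$. ∎

Parts (i) and (ii) refute Claim 4.1, together with its Laplace and Student's T corollaries in [1]. Part (iii) refutes it with only four outcomes: for $m=4$ and $\delta\le1/4$, the lower bound is at least $3\tau(1-\tau)^2>\delta$.

These examples also explain both extra terms in Theorem 4.5. With the parameters (1), the bound in (ii) grows like $(e^{\varepsilon/2}-1)\ln(1/\delta')$. The bound in (iii) is asymptotic to $(m-1)\delta/2$ as $\delta\to0$.

Two utility statements of [1] fail on the same databases. Take $m=2$, Laplace noise, and $\alpha=\varepsilon/2$. By the tail formula in Appendix A.2, SNM errs on $\mathbf x_k$ with probability $(2+\ell)e^{-\ell}/4$.

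- For $\ell>6$, this exceeds the bound $2e^{-\ell}$ of [1, Lemma 4.7].
- For $k\beta=\ln2$, the smooth sensitivity is half the global sensitivity, and $\ell=\varepsilon/2$. Report-noisy-max with exponential noise of rate $\varepsilon/2$ then errs with the smaller probability $e^{-\ell}/2$. This contradicts the comparison in [1, Theorem 4.10].

## 6. Conclusion

The privacy theorem for SNM is false as stated. It can be repaired by strengthening the hypothesis, weakening the conclusion, or changing the scores, and each repair has a short elementary proof. For Laplace noise, one can either reduce $\beta$ as in Theorem 4.6 or keep $\beta$ and run Algorithm 2.

Our counterexamples are limiting constructions, and they do not measure the privacy loss in the particular experiments of [1]. We have not examined the Laplace Log-Normal corollary of [1], and Algorithm 2 has not been evaluated empirically.

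## Appendix A. Smooth Noisy Max Proofs

### A.1. Privacy proofs

Fix neighbors $\mathbf x,\mathbf y$ and a set $T\subseteq\mathcal R$. Put
$$v=\frac{u_{\mathbf x}}{N(\mathbf x)},\qquad w=\frac{u_{\mathbf y}}{N(\mathbf y)},\qquad c=\frac{N(\mathbf x)}{N(\mathbf y)}.$$
Since $cv-w=(u_{\mathbf x}-u_{\mathbf y})/N(\mathbf y)$, Definition 2.2 gives
$$|\ln c|\le\beta,\qquad\operatorname{osc}(cv-w)\le\alpha.\tag{3}$$
For any score vector, write $p(\cdot)=\Pr[Z\in\bigcup_{r\in T}W_r(\cdot)]=\sum_{r\in T}\Pr[Z\in W_r(\cdot)]$. SNM returns an element of $T$ with probability $p(v)$ on $\mathbf x$ and $p(w)$ on $\mathbf y$. The ordered pair of neighbors is arbitrary, so it suffices to bound either probability in terms of the other.

**Proof of Theorem 4.3.** We have $cW_r(v)=W_r(cv)$, and Lemma 4.2 gives $W_r(cv)+\alpha\mathbf e_r\subseteq W_r(w)$. Dilate the union over $r\in T$, and then slide each piece:
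$$p(v)\le e^{\varepsilon/2}p(cv)+\delta/2\le e^\varepsilon p(w)+\delta/2.\qquad∎$$

**Proof of Theorem 4.5.** Put $\eta=\varepsilon/2$ and $\kappa=e^\varepsilon$. By independence, the vector $Z$ satisfies sliding along each coordinate axis. Lemma 4.2 and (3) therefore give $p(w)\le e^\eta p(cv)+m\delta/2$. It remains to show that
$$p(cv)\le e^\eta\gamma^{1-\kappa}p(v)+\gamma+m\delta/2.\tag{4}$$

Let $f_j$ and $g_j$ be the densities of $v_j+Z_j/c$ and $v_j+Z_j$, with distribution functions $F_j$ and $G_j$. The index of the maximum lies in $T$ with probability $p(cv)$ for the first family and $p(v)$ for the second.

Suppose first that $e^{-\eta}g_j\le f_j\le e^\eta g_j$ almost everywhere, as dilation guarantees when $\delta=0$. Choose $t_0$ with $\prod_jF_j(t_0)=\gamma$. On $[t_0,\infty)$ we have $g_j/G_j\le\kappa f_j/F_j$, and integrating from $t$ to $\infty$ gives $G_j(t)\ge F_j(t)^\kappa$. Hence, on that interval,
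$$\prod_{j\ne r}G_j\ge\Bigl(\prod_{j\ne r}F_j\Bigr)^\kappa\ge\gamma^{\kappa-1}\prod_{j\ne r}F_j .$$
The maximum of the first family is below $t_0$ with probability $\gamma$, so
$$p(cv)\le\gamma+\sum_{r\in T}\int_{t_0}^\infty f_r\prod_{j\ne r}F_j\,dt\le\gamma+e^\eta\gamma^{1-\kappa}p(v).$$

For $\delta>0$ we use a standard reduction. Dilation gives
$$\int(f_j-e^\eta g_j)_+\le\delta/2,\qquad\int(e^{-\eta}g_j-f_j)_+\le\delta/2 .$$
Clip $f_j$ pointwise to $[e^{-\eta}g_j,e^\eta g_j]$. If the result has mass at most $1$, take the convex combination with $e^\eta g_j$ that has mass $1$. Otherwise, do the same with $e^{-\eta}g_j$. Call the resulting density $\tilde f_j$.

In the first case $\int(f_j-\tilde f_j)_+\le\delta/2$, and in the second $\int(\tilde f_j-f_j)_+\le\delta/2$. Each of these integrals equals the total variation distance. Replacing every $f_j$ by $\tilde f_j$ thus changes the selection probability by at most $m\delta/2$. The preceding argument applies to the $\tilde f_j$, which proves (4). ∎

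**Proof of Theorem 4.6.** Put $L=\ln(m/\delta)$ and $a=\alpha+2(e^\beta-1)L$. The vector $Z$ lies outside $B=[-L,L]^m$ with probability at most $me^{-L}=\delta$. For $z\in W_r(v)\cap B$ and $j\ne r$, (3) gives
$$w_j-w_r\le c(v_j-v_r)+\alpha\le c(z_r-z_j)+\alpha\le(z_r+a)-z_j .$$
So translation by $a\mathbf e_r$ maps $W_r(v)\cap B$ into $W_r(w)$. It changes the Laplace density by a factor of at most $e^a$. Summing over $r\in T$ gives $p(v)\le e^ap(w)+\delta$. ∎

**Proof of Theorem 4.7.** Label the neighbors so that $S(\mathbf x)\le S(\mathbf y)$, and put $K=2S(\mathbf x)/\beta$. Then $D\ge K$ on both databases.

The differences $\xi(\mathbf y,r)-\xi(\mathbf x,r)$ have oscillation at most $2S(\mathbf x)=\beta K$. They are nonnegative at a maximizer of $u_{\mathbf x}$ and nonpositive at a maximizer of $u_{\mathbf y}$. So they lie in an interval $[-a,b]$ with $a,b\ge0$ and $a+b\le\beta K$. For each $r$,
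$$\begin{aligned}
D(\mathbf y,r)&\le e^\beta\bigl(D(\mathbf x,r)+b\bigr)\le e^{\beta+b/K}D(\mathbf x,r),\\
D(\mathbf x,r)&\le D(\mathbf y,r)+a\le e^{a/K}D(\mathbf y,r).
\end{aligned}$$
The difference of the two score vectors $-\frac\alpha\beta\ln D$ therefore has oscillation at most $\frac\alpha\beta\bigl(\beta+\frac{a+b}K\bigr)\le2\alpha$. Apply Lemma 4.2 and slide exactly by $\alpha\mathbf e_r$ twice. The probability of each outcome $r$ changes by a factor of at most $e^\varepsilon$, in either direction. ∎

### A.2. Utility proof

**Proof of Theorem 4.8.** The selected outcome $r$ has a noisy score at least that of $r^*$. For Algorithms 1 and 2, respectively, this gives
$$\frac{\xi(\mathbf x,r)}{N(\mathbf x)}\le V\qquad\text{and}\qquad\frac\alpha\beta\ln\Bigl(1+\frac{\beta\,\xi(\mathbf x,r)}{2S(\mathbf x)}\Bigr)\le V,$$
which rearrange to the two error bounds. Since $\mathbb EZ_{r^*}=0$,
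$$\mathbb EV=\mathbb E\max_jZ_j\le\int_0^\infty\min(1,me^{-t})\,dt=1+\ln m .$$
The difference of two independent standard Laplace variables has density $(1+|t|)e^{-|t|}/4$. Its upper tail at $t\ge0$ is therefore $(2+t)e^{-t}/4$. A union bound over $j\ne r^*$ completes the proof. ∎
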